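# A Short Proof of Strong Duality for Separated Continuous Linear Programs with Linear Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss proved, under a feasibility and boundedness assumption, that a separated continuous linear program with linear data and its symmetric dual have complementary slack optimal solutions with piecewise constant controls. We give a short proof under the same assumption, using only finite dimensional linear programming. The proof reduces each problem to one convex quadratic program of at most exponential size, and so solves it exactly in finitely many steps.

## 1. Introduction

Linear programming in continuous time began with Bellman [4]. Anderson [1] singled out the separated problems (SCLP), in which integral constraints and instantaneous constraints on the controls appear in different rows. For linear data and a bounded feasible region, the existence of piecewise constant optimal controls goes back to Anderson, Nash and Perold [3]; see also [2]. Pullan [9–11] obtained much more general results on the form of solutions, and strong duality with a dual in the space of measures.

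We study the problem posed by Weiss [17]:

$$
\text{SCLP}\qquad
\begin{aligned}
\max\ \ &\Phi=\int_0^T\big((\gamma+(T-t)c)'u(t)+d'x(t)\big)\,dt\\
\text{s.t.}\ \ &\int_0^tGu(s)\,ds+Fx(t)\le\alpha+at,\\
&Hu(t)\le b,\qquad u(t),x(t)\ge0,\quad t\in[0,T].
\end{aligned}\tag{1}
$$

The matrices $G,H,F$ have sizes $K\times J$, $I\times J$, $K\times L$, and a prime denotes transposition. The controls $u$ and the states $x$ are bounded measurable functions.

The main theorem of [17], its Theorem 1, says that under Assumption 1 below this problem and its symmetric dual have complementary slack optimal solutions, with piecewise constant controls and continuous piecewise linear states. It requires no bound on the feasible region, no Slater condition and no non-degeneracy. Its proof is the verification of a parametric simplex algorithm, which involves a classification of collisions, recursive subproblems, and perturbation of the data.

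Shindin and Weiss [14,15] found a second route, for an extension of (1) that allows impulse controls. They bound the solutions of time discretizations by means of a Slater condition, extract a limit by Helly's theorem, and analyze the regularity of the limit. They then remove the Slater condition by perturbation and the theory of base-sequences. The resulting solutions may have impulses at $0$ and $T$.

Our proof has three steps:

- Complementary slackness in a time discretization makes the primal and dual objective rates *interlace*. These rates are therefore monotone and bounded, and the duality gap telescopes.
- A *splitting* operation moves all objective rates into a finite set of levels, known in advance, without lowering the objective.
- Once the levels are fixed, what remains is a finite convex quadratic program, whose optimum is attained.

No limit of functions is taken, and the data are never perturbed. We use three textbook facts [12]: linear programming (LP) duality; that a linear image of a polyhedron is a polyhedron; and that every point of a polyhedron containing no line is a convex combination of vertices plus a recession direction.

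Several ingredients come from earlier work. The discretization and the expression for its gap follow Pullan [9], Wang, Zhang and Yao [16], and especially [14, Section 4.2]. That the objective rate of an *optimal* solution decreases through finitely many values is in [17, Corollary 4] and [14, Section 5]. The latter uses linear interpolation, that is, averaging of controls, as do Hajiaghayi and Shin [6, Section 7.2] for a related problem. Luo and Bertsimas [8] used a non-convex quadratic program with variable breakpoints. What we add is the interlacing estimate, the splitting of non-optimal solutions onto fixed levels, and the convex program that results.

Section 2 gives an example. Section 3 states the theorem, Section 4 describes an algorithm that constructs the solutions, and Section 5 contains the proof. The algorithm differs from that of [17], whose pivot rules we do not re-examine. Section 6 is a supplement. It derives uniqueness and the description by base-sequences when non-degeneracy is also assumed, and shows by an example that the adjacency claim in the converse part of [17, Theorem 3] fails as stated.

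## 2. A simple example

We take the example of [17, Section 2], leaving out a state that vanishes at the optimum:

$$
\max\int_0^T(-4+2(T-t))u(t)\,dt\quad\text{s.t.}\quad\int_0^tu(s)\,ds\le3+t,\quad0\le u(t)\le2.
$$

If $x$ is the slack in the first constraint, then $u+\dot x=1$. The basic solutions have $u=2,1,0$, and at these the objective rate $2u$ takes the levels $4,2,0$. Let the solution pass through the levels in decreasing order, switching at times $t_1,t_2$. The problem becomes

$$
\max\ 2T^2-4(t_1+t_2)-(T-t_1)^2-(T-t_2)^2\quad\text{s.t.}\quad0\le t_1\le t_2\le T,\quad t_1\le3.
$$

The objective is concave, with maximum at $t_2=\max(T-2,0)$ and $t_1=\min(t_2,3)$. This recovers the three ranges $T<2$, $2<T<5$ and $T>5$ found in [17].

In general a level does not determine the control. The quadratic program will then choose the controls along with the switching times.

## 3. Theory

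### 3.1. Duality

The symmetric dual of (1), in which time is reversed, is

$$
\text{SCLP}^*\qquad
\begin{aligned}
\min\ \ &\Phi^*=\int_0^T\big((\alpha+(T-t)a)'p(t)+b'q(t)\big)\,dt\\
\text{s.t.}\ \ &\int_0^tG'p(s)\,ds+H'q(t)\ge\gamma+ct,\\
&F'p(t)\ge d,\qquad p(t),q(t)\ge0,\quad t\in[0,T].
\end{aligned}\tag{2}
$$

Maximizing $-\Phi^*$ is itself a problem of the form (1), obtained by the substitution

$$
(G,F,H,\alpha,a,b,\gamma,c,d)\ \mapsto\ -(G',H',F',\gamma,c,d,\alpha,a,b).\tag{3}
$$

We add slacks, so that $x,p\in\mathbb R^{K+L}$ and $u,q\in\mathbb R^{J+I}$. The slacks are $x_k$ for $k\le K$, $u_j$ for $j>J$, $q_j$ for $j\le J$, and $p_k$ for $k>K$. Products with the data, such as $Gu$ or $d'x$, omit the slacks. Products such as $p'x$ or $[I\ F]x$ include them.

A *primal rate* is a point $r=(u,\dot x)$ of the polyhedron $\mathcal R$, and a *dual rate* is a point $w=(p,\dot q)$ of $\mathcal R^*$, where

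$$
\begin{aligned}
\mathcal R:&\quad[G\ \ 0]u+[I\ \ F]\dot x=a,&&[H\ \ I]u=b,&&u\ge0,\\
\mathcal R^*:&\quad[G'\ \ 0]p+[-I\ \ H']\dot q=c,&&[F'\ \ {-I}]p=d,&&p\ge0.
\end{aligned}\tag{4}
$$

Their objective rates, or *values*, are $V(r)=c'u+d'\dot x$ and $V^*(w)=a'p+b'\dot q$.

**Proposition 1 (Weak Duality).** *All $r\in\mathcal R$ and $w\in\mathcal R^*$ satisfy*

$$
V^*(w)-V(r)=p'\dot x+u'\dot q.\tag{5}
$$

*All feasible solutions of (1) and (2) satisfy*

$$
\Phi^*-\Phi=\int_0^T\big(p(T-t)'x(t)+u(t)'q(T-t)\big)\,dt\ \ge0.\tag{6}
$$

*Proof.* Put $\Psi=p'Gu+p'F\dot x+\dot q'Hu$. Substituting for $a,b,c,d$ from (4) gives

$$
V^*=\Psi+\sum_{k\le K}p_k\dot x_k+\sum_{j>J}u_j\dot q_j,\qquad
V=\Psi-\sum_{k>K}p_k\dot x_k-\sum_{j\le J}u_j\dot q_j .
$$

Subtraction gives (5). For (6), substitute the constraints of each problem into the objective of the other. By Fubini's theorem the common term is now

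$$
\iint_{s,t\ge0,\ s+t\le T}p(s)'Gu(t)\,ds\,dt+\int_0^T\big(p(T-t)'Fx(t)+q(T-t)'Hu(t)\big)\,dt,
$$

and the slack terms add up to (6). ∎

Feasible solutions are *complementary slack* if the integral in (6) is zero. Both are then optimal.

**Assumption 1 (Feasibility and Boundedness).**

*(i) The Boundary-LPs*

$$
\max\{d'x:Fx\le\alpha,\ x\ge0\},\qquad\min\{b'q:H'q\ge\gamma,\ q\ge0\}
$$

*have optimal solutions, denoted with their slacks by $x^0$ and $q^N$.*

*(ii) There is a primal rate $\bar r$ with $\dot x\ge0$ and $u'q^N=0$, and a dual rate $\bar w$ with $\dot q\ge0$ and $p'x^0=0$.*

This is Assumption 1 of [17], with its two Rates-LPs written out. As there, the superscript in $q^N$ marks the last point of a partition; the vector does not depend on the partition.

**Theorem 1 (Strong Duality).** *Under Assumption 1, for every $T>0$, problems (1) and (2) have complementary slack optimal solutions in which $u,p$ are piecewise constant and $x,q$ are continuous and piecewise linear, with $x(0)=x^0$ and $q(0)=q^N$. Each of the two solutions has at most $\binom{I+J+K+L}{K+I}+2$ pieces.*

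### 3.2. Paths and levels

Let $v_{\max}=V^*(\bar w)$ and $v_{\min}=V(\bar r)$. By (5), $v_{\max}\ge v_{\min}$. The primal equations in (4) have rank $K+I$. A *basis* is a set of $K+I$ variables with independent columns, and its *basic solution* is the solution that vanishes off that set.

**Definition 1.** The *levels* $v_1>\dots>v_M$ are $v_{\max}$, $v_{\min}$, and the values between them that $V$ takes at basic solutions in $\mathcal R$. Thus $M\le\binom{I+J+K+L}{K+I}+2$.

**Definition 2.** A *path* is a step function $r=(u,\dot x):[0,T]\to\mathcal R$, with finitely many steps, such that $x(t)=x^0+\int_0^t\dot x\ge0$ for all $t$. It is *monotone* if $V(r(t))$ is non-increasing and lies in $[v_{\min},v_{\max}]$. It is a *level path* if, in addition, $V(r(t))$ is always a level.

Integration of (4) shows that a path is feasible for (1). Its objective is

$$
\Phi=Td'x^0+\gamma'\int_0^Tu(t)\,dt+\int_0^Ty(t)\,dt,\qquad y(t)=\int_0^tV(r(s))\,ds.\tag{7}
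$$

Dual paths and dual levels are defined through (3). In particular, on a monotone dual path $V^*$ is non-decreasing in dual time and lies in $[v_{\min},v_{\max}]$.

## 4. Algorithm

We formulate the search for the best level path as a finite problem. Put $t_0=0$ and $t_M=T$, and write $\tau_m=t_m-t_{m-1}$ for the time spent at level $v_m$. The unknowns are $t_1,\dots,t_{M-1}$, the cumulative control $U^m$ at each level, and the state $x^m$ on leaving it:

$$
\text{Levels-QP}\qquad
\begin{aligned}
\max\ \ &Td'x^0+\gamma'\sum_{m=1}^MU^m+\frac{v_1T^2}2-\frac12\sum_{m=1}^{M-1}(v_m-v_{m+1})(T-t_m)^2\\
\text{s.t.}\ \ &[G\ \ 0]U^m+[I\ \ F](x^m-x^{m-1})=a\tau_m,\\
&[H\ \ I]U^m=b\tau_m,\\
&c'U^m+d'(x^m-x^{m-1})=v_m\tau_m,\\
&U^m,x^m,\tau_m\ge0,\qquad m=1,\dots,M.
\end{aligned}\tag{8}
$$

The constraints are linear and the objective is concave.

- **Input.** Data satisfying Assumption 1, and $T>0$.
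- **Initialization.** Find $x^0,q^N,\bar r,\bar w$ by LP. List the levels by enumerating the bases.
- **Optimization.** Solve (8).
- **Recovery of the path.** Divide $1,\dots,M$ into blocks of consecutive indexes, each containing exactly one $m$ with $\tau_m>0$. If $\{i,\dots,j\}$ is the block of $m$, set
$$
r(t)=\frac1{\tau_m}\Big(\sum_{l=i}^jU^l,\ x^j-x^{i-1}\Big),\qquad t_{m-1}<t<t_m.\tag{9}
$$
At a breakpoint use the rate of an adjoining interval.
- **Output.** This path, and the dual path obtained in the same way after the substitution (3).

**Theorem 2.** *Under Assumption 1, the algorithm can be carried out in finitely many arithmetic operations and comparisons, and it returns solutions as in Theorem 1. For rational data and rational $T$, rational solutions can be computed in time $2^{O(I+J+K+L)}$ times a polynomial in the input length.*

## 5. Verification of the algorithm

We prove Theorems 1 and 2 together. Assumption 1 is in force throughout this section.

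### 5.1. Monotone paths with a small gap

**Proposition 2 (Interlacing).** *For every integer $N\ge1$ there are a monotone path and a monotone dual path with*

$$
\Phi^*-\Phi\le\frac{T^2}{2N^2}\,(v_{\max}-v_{\min}).
$$

*Proof.* Let $h=T/N$ and $t_n=nh$. Consider the following dual pair of LPs, with non-negative variables and with constraints for $n=1,\dots,N$:

$$
\begin{aligned}
\max\ &\sum_n\big((\gamma+(T-t_{n-1})c)'u^n+d'x^n\big)\\
\text{s.t.}\ &h\sum_{m\le n}Gu^m+Fx^n\le\alpha+at_n,\qquad Hu^n\le b;\\[2mm]
\min\ &\sum_n\big((\alpha+at_n)'p^n+b'q^{n-1}\big)\\
\text{s.t.}\ &h\sum_{m\ge n}G'p^m+H'q^{n-1}\ge\gamma+(T-t_{n-1})c,\qquad F'p^n\ge d.
\end{aligned}
$$

The constant paths $\bar r$ and $\bar w$, sampled at the grid points, are feasible for them. Hence both LPs have optimal solutions. With slacks included, these satisfy

$$
(p^n)'x^n=0,\qquad(u^n)'q^{n-1}=0.\tag{10}
$$

Using the boundary vectors $x^0,q^N$, define

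$$
\dot x^n=(x^n-x^{n-1})/h,\qquad\dot q^n=(q^{n-1}-q^n)/h.\tag{11}
$$

Subtracting consecutive constraints shows that $r^n=(u^n,\dot x^n)\in\mathcal R$ and $w^n=(p^n,\dot q^n)\in\mathcal R^*$. Set $r(t)=r^n$ and $w(T-t)=w^n$ on $(t_{n-1},t_n)$. This defines a path and a dual path, since $x(t_n)=x^n\ge0$ and $q(T-t_n)=q^n\ge0$.

Now put $r^{N+1}=\bar r$ and $w^0=\bar w$, and define $x^{N+1}$ and $q^{-1}$ by (11). By Assumption 1(ii) these two vectors are non-negative, the first equation of (10) also holds for $n=0$, and the second also holds for $n=N+1$. From (5), (10) and (11),

$$
\begin{aligned}
h\big(V(r^n)-V^*(w^n)\big)&=(p^n)'x^{n-1}+(u^n)'q^n\ge0,&&1\le n\le N,\\
h\big(V^*(w^n)-V(r^{n+1})\big)&=(p^n)'x^{n+1}+(u^{n+1})'q^{n-1}\ge0,&&0\le n\le N.
\end{aligned}\tag{12}
$$

In other words,

$$
v_{\max}\ge V(r^1)\ge V^*(w^1)\ge V(r^2)\ge\dots\ge V(r^N)\ge V^*(w^N)\ge v_{\min}.\tag{13}
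$$

So both paths are monotone. The states are linear on each interval, and therefore (6), (10), (12) and (13) give

$$
\Phi^*-\Phi=\frac h2\sum_{n=1}^N\big((p^n)'x^{n-1}+(u^n)'q^n\big)
=\frac{h^2}2\sum_{n=1}^N\big(V(r^n)-V^*(w^n)\big)\le\frac{h^2}2(v_{\max}-v_{\min}).\qquad∎
$$

### 5.2. Moving a path onto the levels

**Proposition 3 (Splitting).** *For every monotone path there is a level path whose objective is at least as large.*

*Proof.* Fix $m<M$. By monotonicity, the times at which $v_{m+1}<V(r(t))<v_m$ form an interval. Suppose it has endpoints $t'<t''$, and let $\hat r$ be the mean of $r(t)$ over it. Then $\hat r\in\mathcal R$ and $v_{m+1}<V(\hat r)<v_m$.

Choose a closed orthant $O$ which contains $\hat r$ and on which $u\ge0$. Let

$$
Q=\{r\in\mathcal R\cap O:\ v_{m+1}\le V(r)\le v_m\}.
$$

A vertex of $Q$ with value strictly between the two levels would be a vertex of $\mathcal R\cap O$, and hence a basic solution. Definition 1 excludes this. Thus every vertex of $Q$ has value $v_m$ or $v_{m+1}$.

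Since $Q$ contains no line, $\hat r$ is a convex combination of vertices plus a recession direction $e$. Since $V$ is bounded on $Q$, we have $V(e)=0$. Group the vertices by value, and add $e$ to the weighted mean of each group. This gives

$$
\hat r=\lambda r^++(1-\lambda)r^-,\qquad r^\pm\in\mathcal R\cap O,\quad V(r^+)=v_m,\quad V(r^-)=v_{m+1},\quad0<\lambda<1.
$$

Change the path so that it uses $r^+$ on the first fraction $\lambda$ of $(t',t'')$ and $r^-$ on the rest. The integral of $r$ over the interval is unchanged. Hence $\int_0^Tu$ is unchanged, and so are $x$ and $y$ outside $(t',t'')$.

Because $r^+$ and $r^-$ lie in one orthant, each new $x_k$ is monotone on $[t',t'']$. It is non-negative at both ends, so we still have a path. On this interval the new $y$ equals

$$
\min\{\,y(t')+v_m(t-t'),\ \ y(t'')-v_{m+1}(t''-t)\,\}.
$$

The old $y$ has slopes between $v_{m+1}$ and $v_m$, so it lies below both lines. By (7) the objective has not decreased. Doing this for each $m$ produces a level path. ∎

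### 5.3. Optimality of the best level path

**Proposition 4.** *The Levels-QP has an optimal solution. The path recovered from any optimal solution has at most $M$ pieces and is best among all level paths.*

*Proof.* Given a level path, let $t_m$ be the total time it spends at levels $v_1,\dots,v_m$. Put $U^m=\int_{t_{m-1}}^{t_m}u$ and $x^m=x(t_m)$. These satisfy the constraints of (8). Moreover,

$$
y(t)=v_1t-\sum_{m<M}(v_m-v_{m+1})\max(t-t_m,0),
$$

so the objectives (7) and (8) agree.

Conversely, take a feasible point of (8). Summing its constraints over a block shows that the rate (9) belongs to $\mathcal R$ and has value $v_m$. The states at the breakpoints are among the vectors $x^j\ge0$, and $\int_0^Tu=\sum_mU^m$. So (9) is a level path with the same objective and at most $M$ pieces.

It remains to show that the maximum is attained. Level paths exist by Propositions 2 and 3. Their objectives are bounded above, by (6) applied with the constant dual path $\bar w$. The objective of (8) has the form $z+g(t_1,\dots,t_{M-1})$, where $z=\gamma'\sum_mU^m$ and $g$ is continuous. The feasible vectors $(z,t_1,\dots,t_{M-1})$ form a linear image of a polyhedron, which is a closed set. Along a maximizing sequence the $t_m$ lie in $[0,T]$ and $z+g$ converges, so $z$ is bounded. Any limit point attains the maximum. ∎

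*Proof of Theorem 1.* Let $\Phi_0$ and $\Phi_0^*$ be the objectives of the best level path and the best dual level path. These exist by Proposition 4 and the symmetry (3). By Proposition 3 they are at least as good as any monotone path and any monotone dual path, respectively. Propositions 1 and 2 therefore give

$$
0\le\Phi_0^*-\Phi_0\le\frac{T^2}{2N^2}(v_{\max}-v_{\min})\qquad\text{for every }N.
$$

Hence $\Phi_0^*=\Phi_0$. By (6), the two paths are complementary slack and are optimal among all feasible solutions. ∎

*Proof of Theorem 2.* We have just shown that the output is optimal. The choice of optimal $x^0,q^N$ in the initialization is immaterial. Indeed, for a dual rate $p'x^0=\alpha'p-d'x^0$, and for a primal rate $u'q^N=b'q^N-\gamma'u$, so Assumption 1(ii) holds for every choice if it holds for one.

A convex quadratic program that has an optimum is solved in finitely many pivots by Lemke's method with lexicographic tie breaking [5, Chapter 4]. With rational data, an exact rational optimum can be found in time polynomial in the encoding length [7]. There are at most $2^{I+J+K+L}$ bases, and $x^0,q^N,\bar r,\bar w$ and each basic solution can be computed in polynomial time. The size of (8), and with it the running time, is therefore bounded as claimed. ∎

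This is a worst case bound. Enumerating the bases is not a practical substitute for the parametric algorithm of [13,17].

## 6. Base-sequences

### 6.1. Uniqueness and structure

The arguments in this subsection follow [17, Section 3.2], with Theorem 1 now supplying existence.

**Assumption 2 (Non-degeneracy).** *With the sign restrictions ignored, every solution of the primal equations in (4) has at least $K+I$ non-zero entries, and every solution of the dual equations has at least $J+L$.*

Pair $\dot x_k$ with $p_k$, and $u_j$ with $\dot q_j$. The dual basic solution of a basis $B$ is the unique solution of the dual equations in which the partners of the variables of $B$ vanish. The basis is *admissible* if its two basic solutions have $u,p\ge0$.

Let $B_1,\dots,B_N$ be admissible bases with basic solutions $r^n,w^n$, and let $0=t_0<\dots<t_N=T$. Set $r(t)=r^n$ and $w(T-t)=w^n$ on $(t_{n-1},t_n)$, and obtain the states by integration from $x^0$ and $q^N$. Consider the conditions:

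- **(a)** If $x_k^0>0$ then $\dot x_k\in B_1$. If $q_j^N>0$ then $u_j\notin B_N$.
- **(b)** If $\dot x_k\in B_n\setminus B_{n+1}$ then $x_k(t_n)=0$. If $u_j\in B_n\setminus B_{n+1}$ then $q_j(T-t_n)=0$.
- **(c)** All states are non-negative at all breakpoints.

**Theorem 3 (Structure and Uniqueness).**

*(i) If $x^0,q^N$ solve the Boundary-LPs and (a)–(c) hold, the solutions just constructed are optimal.*

*(ii) Under Assumptions 1 and 2, for every $T>0$ there are admissible bases and a partition satisfying (a)–(c), with $V(r^1)>\dots>V(r^N)$. The optimal solutions of (1) and (2) are unique up to a set of times of measure zero.*

*Proof.* (i) Feasibility follows from (c). If $\dot x_k\in B_n$ then $p_k^n=0$. If $\dot x_k\notin B_n$, then $x_k$ is constant on the $n$th interval. The constant is zero: by (a) if $n=1$, by (b) if $\dot x_k\in B_{n-1}$, and by induction on $n$ otherwise. The same argument in reversed time applies to $u$ and $q$. So the integral in (6) vanishes.

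(ii) Take the solutions of Theorem 1, and the coarsest partition on whose intervals both rates are constant. Inside an interval each state is either identically zero or positive throughout. By complementary slackness, at most one variable of each pair is non-zero. There are $I+J+K+L$ pairs, so by Assumption 2 exactly one is, and the support $B_n$ of $r^n$ has $K+I$ elements. Its columns are independent, since otherwise there would be a solution with smaller support. Thus $B_n$ is an admissible basis with basic solutions $r^n,w^n$.

Inside the $n$th interval, $x_k>0$ exactly when $\dot x_k\in B_n$, and $q_j>0$ exactly when $u_j\notin B_n$. By continuity this gives (a) and (b), while (c) is feasibility.

By (5), $V(r^n)=V^*(w^n)$ and

$$
V(r^n)-V(r^{n+1})=(p^n)'\dot x^{n+1}+(u^{n+1})'\dot q^n.
$$

If $p_k^n>0$ then $x_k(t_n)=0$, so $\dot x_k^{n+1}\ge0$. Likewise $u_j^{n+1}>0$ implies $\dot q_j^n\ge0$. Hence every term is non-negative. Each variable of the non-empty set $B_{n+1}\setminus B_n$ contributes a non-zero term, so the values strictly decrease.

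Finally, let $\tilde u,\tilde x$ be any optimal solution. It is complementary slack with $p,q$, so it vanishes off $B_n$ almost everywhere in the $n$th interval. Suppose inductively that $\tilde u=u$ almost everywhere on $[0,t_{n-1}]$. For almost all $t\in(t_{n-1},t_n)$, the vector

$$
\Big(\int_{t_{n-1}}^t(\tilde u-u)\,ds,\ \ \tilde x(t)-x(t)\Big)
$$

solves the homogeneous primal equations of (4) and is supported on $B_n$. It is therefore zero, which completes the induction. Uniqueness for the dual follows by (3). ∎

Under Assumption 2, and given (b), it suffices to check (c) at strict local minima, as is done in [17]. Indeed, a falling state that becomes constant has left the basis, and is then zero by (b). So part (i) contains the direct part of [17, Theorem 3].

### 6.2. Non-adjacent bases

Two bases are *adjacent* if they differ in one variable. The converse part of [17, Theorem 3] asserts that, under Assumptions 1 and 2, for almost all $(T,\alpha,\gamma)$ the optimal solution is given by adjacent bases on intervals of positive length. Theorem 3(ii) covers all boundary data satisfying the assumptions, but it omits adjacency. The omission is necessary.

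**Proposition 5.** *There are data satisfying Assumption 2, and a non-empty open set of $(T,\alpha,\gamma)$ satisfying Assumption 1, for which the unique optimal solution has two consecutive bases that are not adjacent.*

*Proof.* Take

$$
G=\begin{bmatrix}-4&-2\\6&5\end{bmatrix},\quad F=H'=\begin{bmatrix}-1\\-1\end{bmatrix},\quad a=\begin{bmatrix}-3\\9\end{bmatrix},\quad c=\begin{bmatrix}1\\-1\end{bmatrix},\quad b=d=-1.
$$

The equations (4) read

$$
\begin{aligned}
\dot x_1-\dot x_3&=4u_1+2u_2-3,&\dot x_2-\dot x_3&=9-6u_1-5u_2,&u_3&=u_1+u_2-1,\\
\dot q_1+\dot q_3&=-4p_1+6p_2-1,&\dot q_2+\dot q_3&=-2p_1+5p_2+1,&p_3&=1-p_1-p_2.
\end{aligned}
$$

For Assumption 2 we must exclude solutions with four zero entries. If $u$ has two zeros, it is $(1,0,0)$, $(0,1,0)$ or $(0,0,-1)$. In each case the entries of $\dot x$ are distinct, so at most one vanishes. The only other possibility is $\dot x=0$, which forces $u=(-3,18,7)/8$. Similarly, if $p$ has two zeros then $\dot q_1,\dot q_2,-\dot q_3$ are distinct, while $\dot q=0$ forces $p=(-11,-6,25)/8$. So Assumption 2 holds.

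The following are the basic solutions of six admissible bases.

| $n$ | $u^n$ | $\dot x^n$ | $p^n$ | $\dot q^n$ |
|---|---|---|---|---|
| 1 | (1, 0, 0) | (−2, 0, −3) | (0, 1, 0) | (0, 1, 5) |
| 2 | (6/5, 0, 1/5) | (0, 0, −9/5) | (1/2, 1/2, 0) | (0, 5/2, 0) |
| 3 | (1, 0, 0) | (1, 3, 0) | (0, 0, 1) | (0, 2, −1) |
| 4 | (0, 1, 0) | (−1, 4, 0) | (0, 0, 1) | (−2, 0, 1) |
| 5 | (0, 3/2, 1/2) | (0, 3/2, 0) | (1/2, 0, 1/2) | (−3, 0, 0) |
| 6 | (0, 1, 0) | (0, 5, 1) | (1, 0, 0) | (−4, 0, −1) |

Choose any positive interval lengths $\tau_1,\dots,\tau_6$ with $\tau_3=\tau_4$, and put

$$
x^0=(2\tau_1,\ 0,\ 3\tau_1+\tfrac95\tau_2),\qquad q^N=(2\tau_4+3\tau_5+4\tau_6,\ 0,\ \tau_6),
$$

$$
T=\sum_n\tau_n,\qquad\alpha=[I\ \ F]x^0,\qquad\gamma=[-I\ \ H']q^N.
$$

Since $(p^1)'x^0=(u^6)'q^N=0$, the vectors $x^0,q^N$ solve the Boundary-LPs, and Assumption 1 holds with $\bar r=r^6$ and $\bar w=w^1$.

The states $x_1,x_2,x_3$ are positive inside the intervals numbered $\{1,3,4\}$, $\{3,4,5,6\}$, $\{1,2,6\}$, respectively, and zero on the others. For $q_1,q_2,q_3$ the corresponding sets are $\{4,5,6\}$, $\{1,2,3\}$, $\{1,3,4,6\}$. Comparison with the table shows that the solutions are complementary slack. By Theorem 3 they are the unique optimal solutions. However, $B_2=\{u_1,u_3,\dot x_3\}$ and $B_3=\{u_1,\dot x_1,\dot x_2\}$ are not adjacent.

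The linear map from the five free lengths to $(T,\alpha,\gamma)\in\mathbb R^5$ is invertible: $\alpha$ determines $\tau_1$ and $\tau_2$, $\gamma$ determines $\tau_6$ and $2\tau_4+3\tau_5$, and $T$ then determines $2\tau_4+\tau_5$. Hence these boundary data fill an open set. ∎

The example does not contradict the structure theorem of [15], which allows intervals of length zero.

## References

1. Anderson, E.J.: A new continuous model for job-shop scheduling. Int. J. Syst. Sci. 12, 1469–1475 (1981)
2. Anderson, E.J., Nash, P.: Linear Programming in Infinite-Dimensional Spaces. Wiley, Chichester (1987)
3. Anderson, E.J., Nash, P., Perold, A.F.: Some properties of a class of continuous linear programs. SIAM J. Control Optim. 21, 758–765 (1983)
4. Bellman, R.: Bottleneck problems and dynamic programming. Proc. Natl. Acad. Sci. USA 39, 947–951 (1953)
5. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
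6. Hajiaghayi, M., Shin, S.: Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216 (2026)
7. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20(5), 223–228 (1980)
8. Luo, X., Bertsimas, D.: A new algorithm for state-constrained separated continuous linear programs. SIAM J. Control Optim. 37, 177–210 (1998)
9. Pullan, M.C.: An algorithm for a class of continuous linear programs. SIAM J. Control Optim. 31, 1558–1577 (1993)
10. Pullan, M.C.: Forms of optimal solutions for separated continuous linear programs. SIAM J. Control Optim. 33, 1952–1977 (1995)
11. Pullan, M.C.: A duality theory for separated continuous linear programs. SIAM J. Control Optim. 34, 931–965 (1996)
12. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
13. Shindin, E., Masin, M., Weiss, G., Zadorojniy, A.: Revised SCLP-simplex algorithm with application to large-scale fluid processing networks. arXiv:2103.04405 (2021)
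14. Shindin, E., Weiss, G.: Symmetric strong duality for a class of continuous linear programs with constant coefficients. SIAM J. Optim. 24, 1102–1121 (2014)
15. Shindin, E., Weiss, G.: Structure of solutions for continuous linear programs with constant coefficients. SIAM J. Optim. 25, 1276–1297 (2015)
16. Wang, X., Zhang, S., Yao, D.D.: Separated continuous conic programming: strong duality and an approximation algorithm. SIAM J. Control Optim. 48, 2118–2138 (2009)
17. Weiss, G.: A simplex based algorithm to solve separated continuous linear programs. Math. Program. 115, 151–198 (2008)
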